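# The Value of Repeated Eigenvalues in High-Dimensional Markowitz Optimization: An Exact Asymptotic Minimax Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** With $p$ assets and $n$ observations, the plug-in Markowitz allocation keeps about the fraction $1-p/n$ of the optimal squared Sharpe ratio. The spectral-corrected estimator of Bai, Li, and Wong seeks to do better by assuming that the covariance matrix has a few distinct eigenvalues of large multiplicity. We determine what this assumption can guarantee. Suppose that every eigenvalue has multiplicity at least $m\le p/2$, and that $m$, $p$, and $n$ grow proportionally. We construct a data-driven allocation that asymptotically keeps at least the fraction $1-(p-m)/n$, in every direction of the mean vector. It requires i.i.d. innovations with four moments, a spectrum bounded away from zero and infinity, and a mean vector of diverging norm. It requires neither spectral separation nor $p<n$.

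We then show, for normal returns, that this guarantee (or zero, if it is negative) is the best possible over all procedures as the permitted condition number grows, even if the mean and the spectrum are known. The main tool is a sharp inequality for the limiting sample eigenvectors in this model. It says that first-order perturbation theory bounds their leakage across suitably placed cuts of the spectrum, however much the eigenvalue clusters overlap.

**Keywords:** Markowitz optimization, spectral correction, minimax lower bound, large random matrix, sample eigenvectors.

**JEL Classification:** C13; G11.

## 1 Introduction

This paper asks how much a mean-variance (MV) investor can be sure to gain when the covariance matrix has repeated eigenvalues. We begin with the earlier work.

The optimal portfolio of Markowitz (1952) depends on a mean $\mu$ and a covariance matrix $\Sigma$ that must be estimated. Call the fraction of the optimal squared Sharpe ratio that an allocation actually earns its *efficiency*. If $p/n\to y<1$, the plug-in allocation has efficiency $1-y$ even when $\mu$ is known. This goes back to Reed, Mallett, and Brennan (1974) in signal processing. Bai, Liu, and Wong (2009) and El Karoui (2013) study the associated over-prediction of return and under-prediction of risk.

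Bai, Li, and Wong (2013), hereafter BLW, assume that $\Sigma$ has $L$ distinct eigenvalues with multiplicities $p_1,\dots,p_L$ proportional to $n$. They keep the sample eigenvectors and replace the sample eigenvalues by estimates of the population ones. Their limit theorems require the sample spectrum to split into $L$ clusters, a condition called *spectral separation*. Their comparison of risks rests on simulation, and they ask whether a still better estimator exists. Bai, Li, McAleer, and Wong (2016) develop the method further.

Several other approaches are close to this question. Nonlinear shrinkage (Ledoit and Péché, 2011; Ledoit and Wolf, 2017) is optimal when $\mu$ is in generic position relative to the eigenvectors. Robinson and Latimer (2025), Lu, Goodhill, and Hu (2026), and Stark, Köstenberger, and Dörnemann (2026) optimize within classes of spectral rules in testing and regression. Hong, Li, and Pan (2026) estimate the value of the optimal Sharpe ratio when $p>n$, which does not provide a portfolio that earns it. Donoho and Ghorbani (2018) obtain worst-case Sharpe ratio guarantees for eigenvalue shrinkage when all but finitely many eigenvalues coincide.

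The nearest formula to ours is the reduced-rank rule of Kirsteins and Tufts (1994) and Haimovich (1997). It gives an efficiency of about $1-r/n$ when very strong interference of rank $r$ is added to white noise and the signal lies essentially outside the interference subspace. We know of no earlier guarantee for the BLW model that exceeds $1-y$ uniformly in the eigenvalues and in the direction of $\mu$.

We find the best such guarantee, in three steps.

First, we amend the spectral correction. Let $s_i$ and $a_i$ be the ordered sample and population eigenvalues. In the estimate of $\Sigma^{-1}$, BLW give the $i$th sample eigenvector the weight $1/a_i$. In the separated case we give it the weight

$$
\frac1{a_i}+\frac1n\sum_{l:\,a_l\ne a_i}\frac{s_l}{s_i-s_l}\Big(\frac1{a_i}-\frac1{a_l}\Big).\tag{1.1}
$$

The relative squared error on the $k$th eigenspace is then asymptotically equal to $(p-p_k)/n$, whatever the eigenvalues are.

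Second, we remove the separation condition. One might expect the error to exceed $(p-p_k)/n$ once the clusters merge. A new inequality for sample eigenvectors, Theorem 3.1, shows that it does not if the spectrum is cut in the right places.

Third, we prove a matching lower bound on the loss of every procedure. In the worst case, multiplicities of at least $m$ are worth exactly as much as reducing the dimension from $p$ to $p-m$.

Section 2 sets out the problem. Section 3 contains the random matrix theory, including the new inequality. Section 4 gives the estimators and the lower bound. Section 5 evaluates the results for the designs of BLW, and Section 6 concludes.

## 2 The Mean-Variance Problem

As in BLW, known results are labeled *Propositions*. The *Theorems* and the *Lemma* are proved here. We make two assumptions.

**(A1)** The returns are $\mathbf x_i=\mu+\Sigma^{1/2}\boldsymbol\xi_i$, $i=1,\dots,n$. The entries of the $\boldsymbol\xi_i$ are i.i.d. from a fixed law with mean zero, variance one, and finite fourth moment.

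**(A2)** There are fixed numbers $\lambda_1>\dots>\lambda_L>0$ and orthogonal projections $P_1,\dots,P_L$ with sum $I$ and ranks $p_k$ such that

$$
\Big\|\Sigma-\sum_k\lambda_kP_k\Big\|\to0,\qquad p_k/n\to y_k\in(0,\infty).
$$

Put $y=\sum_ky_k$ and $\|c\|_\Sigma^2=c^T\Sigma c$. For a subspace $\mathcal W\subset\mathbb R^p$, define

$$
R_{\mathcal W}(\sigma)=\max\{c^T\mu:\ c\in\mathcal W,\ c^T\mathbf 1\le1,\ \|c\|_\Sigma\le\sigma\}.
$$

The **optimal return** at risk level $\sigma_0^2$ is $R(\sigma_0)=R_{\mathbb R^p}(\sigma_0)$. Lagrange duality gives the following formula.

**Proposition 2.1.** *For $\sigma>0$,*

$$
R_{\mathcal W}(\sigma)=\min_{\alpha\ge0}\{\alpha+\sigma N_{\mathcal W}(\mu-\alpha\mathbf 1)\},
$$

*where $N_{\mathcal W}(v)=\max\{c^Tv: c\in\mathcal W,\ \|c\|_\Sigma\le1\}$ satisfies*

$$
N_{\mathcal W}(v)^2=v^T\Sigma^{-1}v-\min_{c\in\mathcal W}\|c-\Sigma^{-1}v\|_\Sigma^2 .\tag{2.1}
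$$

The **efficiency** of an allocation $c$ is

$$
\operatorname{eff}(c)=\frac{(c^T\mu)^2}{(c^T\Sigma c)(\mu^T\Sigma^{-1}\mu)}\in[0,1],\qquad \operatorname{eff}(0)=0.
$$

When the budget constraint is slack, an allocation whose true return is $R(\sigma_0)$ has true risk $\sigma_0^2/\operatorname{eff}(c)$. Efficiency thus measures the part of the "risk problem" of BLW that rescaling cannot cure.

Finally, for $v\ne0$ let

$$
\pi_k(v)=\frac{\|P_kv\|^2/\lambda_k}{\sum_j\|P_jv\|^2/\lambda_j}.
$$

Thus $\pi_k(\mu)$ is the share of the squared Sharpe ratio that comes from the $k$th eigenspace.

## 3 Large Dimensional Random Matrix Theory

### 3.1 Limiting spectral measures

Let $\bar{\mathbf x}$ be the sample mean and $S=n^{-1}\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T$. Define

$$
\rho_j=y_j\lambda_j^2,\qquad \zeta(w)=w+\sum_jy_j\lambda_j+\sum_j\frac{\rho_j}{w-\lambda_j}.
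$$

**Proposition 3.1.** *[Biane (1997)] The function $\zeta$ maps*

$$
\mathcal D=\Big\{w\in\mathbb C^+:\sum_j\rho_j|w-\lambda_j|^{-2}<1\Big\}
$$

*conformally onto $\mathbb C^+$, and it maps $\overline{\mathcal D}$ homeomorphically onto $\mathbb C^+\cup\mathbb R$.*

Denote the inverse by $\omega$, and put $\omega(\bar z)=\overline{\omega(z)}$ for $z\in\mathbb C^+$. Then $-1/\omega$ is the usual companion Stieltjes transform, and the Marčenko–Pastur theorem takes the following form.

**Proposition 3.2.** *[Silverstein (1995)] Under (A1) and (A2), for nonreal $z$,*

$$
1-n^{-1}\operatorname{tr}\,S(S-z)^{-1}\to z/\omega(z)
$$

*in probability. The same holds if the observations are centered at $\mu$, which changes $S$ by a matrix of rank one.*

On $\overline{\mathcal D}$ we have $|w-\lambda_k|\ge\sqrt{\rho_k}$, so $\omega(z)-z$ is bounded. Hence there are probability measures $\nu_k$ with

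$$
\int\frac{\nu_k(dt)}{t-z}=\frac1{\lambda_k-\omega(z)},\qquad 
\nu_k(dt)=\frac{\operatorname{Im}\omega(t)}{\pi|\omega(t)-\lambda_k|^2}\,dt .\tag{3.1}
$$

If $t$ is real and $\operatorname{Im}\omega(t)>0$, then $\sum_k\rho_k|\omega(t)-\lambda_k|^{-2}=1$. The $\nu_k$ therefore have compact support, and

$$
\nu:=\sum_k\rho_k\nu_k=\pi^{-1}\operatorname{Im}\omega(t)\,dt .
$$

The support of $\nu$ is that of the continuous part of the limiting spectral distribution of $S$. The spectrum is **separated** if this support consists of $L$ disjoint intervals.

### 3.2 An inequality for sample eigenvectors

Let $v$ be a unit vector in the $k$th population eigenspace, and let $u_l$ be the sample eigenvectors. The proof of Theorem 4.1 shows that $\nu_k$ is the limit of $\sum_l(s_l/\lambda_k)(u_l^Tv)^2\delta_{s_l}$. First-order perturbation theory predicts that this measure puts mass $\rho_j/(\lambda_j-\lambda_k)^2$ on cluster $j\ne k$.

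Under separation, residue calculations like those of Mestre (2008) evaluate such masses exactly. Allez and Bouchaud (2014) study overlap densities of the form (3.1), and Reiss and Wahl (2020) bound related quantities up to constants. We show that the first-order prediction bounds the tails with constant one, with no gap condition.

Choose **cut points** $t_1>\dots>t_{L-1}$ such that

$$
\nu((t_r,\infty))=\sum_{j\le r}\rho_j .\tag{3.2}
$$

This is possible because $\nu$ has a density and total mass $\sum_j\rho_j$.

**Theorem 3.1.** *For $1\le r<L$,*

$$
\nu_k((t_r,\infty))\le\sum_{j\le r}\frac{\rho_j}{(\lambda_j-\lambda_k)^2}\qquad(k>r),\tag{3.3}
$$

$$
\nu_k((-\infty,t_r))\le\sum_{j>r}\frac{\rho_j}{(\lambda_j-\lambda_k)^2}\qquad(k\le r).\tag{3.4}
$$

*If the spectrum is separated, the $t_r$ may be taken inside its gaps, and all these inequalities are equalities.*

The proof reduces to an inequality for the functions

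$$
g(\lambda)=\tfrac32\Big[\lambda+(1+\lambda^2)\big(\tfrac\pi2+\arctan\lambda\big)\Big],\qquad 
g_-(\lambda)=g(\lambda)-\tfrac{3\pi}2(1+\lambda^2)=-g(-\lambda).
$$

Both solve the differential equation

$$
(1+\lambda^2)G'=2\lambda G+3.\tag{3.5}
$$

Direct integration also gives

$$
g(\lambda)=\frac3{4\mathrm i}\int_\Gamma\frac{1+w^2}{w-\lambda}\,dw,\tag{3.6}
$$

where $\Gamma$ runs from $-\mathrm i$ to $\mathrm i$ and crosses the real axis once, to the right of $\lambda$.

**Lemma 3.1.** *For real $\lambda\ne a$, the inequality*

$$
\frac{G(\lambda)-g(a)-g'(a)(\lambda-a)}{(\lambda-a)^2}\le g'(a)\,G(\lambda)\tag{3.7}
$$

*holds with $G=g$. If $\lambda>a$, it also holds with $G=g_-$.*

*Proof.* For $a<0$, taking $\Gamma$ vertical in (3.6) gives

$$
g(a)=\frac34\int_{-1}^1\frac{|a|(1-t^2)}{a^2+t^2}\,dt\in(0,1/|a|).
$$

For $a\ge0$ it is clear that $g(a)>0$. Thus $g>0$ and $1+ag(a)>0$ everywhere. By (3.5), $g'>0$, and both $g$ and $g'$ vanish at $-\infty$. Differentiating (3.5) gives $(1+a^2)g''=2g$. Therefore

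$$
(g^2-g')'=\frac{4g\,(1+ag)}{1+a^2}>0,
$$

and so $g^2>g'$ everywhere.

Fix $a$ and put $A=g(a)$, $B=g'(a)$, $D=1+aA$, and $h=\lambda-a$. Inequality (3.7) is equivalent to

$$
(1-Bh^2)\,G(\lambda)\le A+Bh.\tag{3.8}
$$

Let $\varphi(\lambda)=(A+Bh)/(1-Bh^2)$. Expanding and using $(1+a^2)B=2aA+3$, we find

$$
(1+\lambda^2)\varphi'-2\lambda\varphi-3=\frac{4h\,q(h)}{(1-Bh^2)^2},\qquad q(h)=AD+2BDh+B(A+aB)h^2 .
$$

The discriminant of $q$ is $4BD(B-A^2)<0$, and $q(0)>0$. Hence $q>0$. By (3.5), for either choice of $G$, the derivative of $(\varphi-G)/(1+\lambda^2)$ has the sign of $h$ away from the poles $h=\pm B^{-1/2}$. There are three ranges.

a. On $|h|<B^{-1/2}$, this function with $G=g$ has its minimum, zero, at $h=0$. So $\varphi\ge g\ge g_-$.

b. On $h<-B^{-1/2}$, with $G=g$, it decreases from the limit zero at $-\infty$. So $\varphi\le g$.

c. On $h>B^{-1/2}$, with $G=g_-$, it increases to the limit zero at $+\infty$. So $\varphi\le g_-\le g$.

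The factor $1-Bh^2$ is positive in (a) and negative in (b) and (c). Multiplying by it gives (3.8). At the two poles, (3.8) follows by continuity. ∎

*Proof of Theorem 3.1.* We use only the form $\zeta(w)=w+\text{const}+\sum_j\rho_j/(w-\lambda_j)$, with real $\lambda_j$ and positive $\rho_j$. Replacing $\zeta(w)$ by $-\zeta(-w)$ exchanges (3.3) and (3.4), so it suffices to treat (3.3).

For real $t$, put $w_0=\omega(t)$. Let $\Gamma$ run from $\bar w_0$ through the lower half-plane to a real point on the right of $\lambda_1$, and then through the upper half-plane to $w_0$. Integrate $1/(\lambda_k-\omega(z))$ and $\omega(z)$ from $t$ to a large real number, moving the path into $\mathbb C^+$. Substituting $z=\zeta(w)$, taking imaginary parts, and integrating by parts gives

$$
\nu_k((t,\infty))=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\zeta(w)-t}{(w-\lambda_k)^2}\,dw,\qquad
\nu((t,\infty))=\frac1{2\pi\mathrm i}\int_\Gamma(\zeta(w)-t)\,dw.\tag{3.9}
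$$

There are no boundary terms, since $\zeta(w_0)=\zeta(\bar w_0)=t$.

*Case 1: $w_0$ is real.* Then $\Gamma$ is closed, and $\nu((t,\infty))=\sum_{\lambda_j>w_0}\rho_j$. For $t=t_r$, equation (3.2) forces $\lambda_{r+1}<w_0<\lambda_r$. The residue theorem then gives equality in (3.3).

If the spectrum is separated, its $L-1$ gaps yield $L-1$ distinct, nonempty, proper partial sums of $\rho_1,\dots,\rho_L$. These are all the sums in (3.2), which proves the last assertion of the theorem.

*Case 2: $t=t_r$ and $\operatorname{Im}w_0>0$.* Apply the map $w\mapsto(w-\operatorname{Re}w_0)/\operatorname{Im}w_0$ to $w$ and to the $\lambda_j$. Divide $\zeta-t$ by $\operatorname{Im}w_0$, and divide $\rho_j$ and $\nu$ by $(\operatorname{Im}w_0)^2$. This preserves (3.2), (3.3), and (3.9), so we may assume $w_0=\mathrm i$.

The rational function $(\zeta(w)-t)/(1+w^2)$ vanishes at infinity and has poles only at the $\lambda_j$. Hence

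$$
\zeta(w)-t=(1+w^2)\sum_j\frac{\gamma_j}{w-\lambda_j},\qquad\gamma_j=\frac{\rho_j}{1+\lambda_j^2}>0 .
$$

Let $G_j=g_-(\lambda_j)$ for $j\le r$, and $G_j=g(\lambda_j)$ for $j>r$. By (3.6) and the second formula in (3.9), condition (3.2) becomes

$$
\sum_j\gamma_jG_j=0.\tag{3.10}
$$

Take $k>r$ and $a=\lambda_k$. The second divided difference of (3.6) at $a,a,\lambda_j$, inserted in the first formula in (3.9), gives

$$
\frac{3\pi}2\Big[\nu_k((t,\infty))-\sum_{j\le r}\frac{\rho_j}{(\lambda_j-a)^2}\Big]
=\sum_j\gamma_j\,\frac{G_j-g(a)-g'(a)(\lambda_j-a)}{(\lambda_j-a)^2}.
$$

For $j=k$ the quotient means $g''(a)/2$, and (3.7) extends to it by continuity. For $j\le r$ we have $\lambda_j>a$. Lemma 3.1 therefore applies to every term. It bounds the right side by $g'(a)\sum_j\gamma_jG_j$, which is zero by (3.10). ∎

## 4 Estimation of the Optimal Allocation

We first amend the spectral-corrected estimator for a known spectrum. We then treat an unknown spectrum and mean, and finally prove the lower bound.

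### 4.1 The amended spectral-corrected estimator

Let $C_0^1$ be the space of continuously differentiable functions on $\mathbb R$ that vanish at infinity together with their derivatives. For $F\in C_0^1$, define

$$
\widehat\Omega_F=f(S),\qquad f(t)=F(t)+\frac1n\sum_{l=1}^ps_l\,\frac{F(t)-F(s_l)}{t-s_l},\tag{4.1}
$$

where the quotient is $F'(t)$ if $t=s_l$.

The added term has the form familiar from the Stein–Haff identity (Haff, 1979). For $F(t)=(t-z)^{-1}$ it multiplies $F$ by $1-n^{-1}\operatorname{tr}S(S-z)^{-1}$, the factor used in generalized cross-validation (Craven and Wahba, 1979; Patil, Wei, Rinaldo, and Tibshirani, 2021). Its purpose is to reduce the portfolio loss to the scalar quantities

$$
\ell_k(F)=\int(\lambda_kF-1)^2\,d\nu_k .
$$

The resolvent limits behind this reduction are of a known kind; see Bai, Miao, and Pan (2007) and Rubio, Mestre, and Palomar (2012). We derive them under (A1) for completeness.

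**Theorem 4.1.** *Assume (A1) and (A2). For real $F\in C_0^1$ and nonrandom vectors $v\neq0$,*

$$
\frac{\|\widehat\Omega_Fv-\Sigma^{-1}v\|_\Sigma^2}{v^T\Sigma^{-1}v}-\sum_k\pi_k(v)\,\ell_k(F)\to0
$$

*in probability. The convergence is uniform over $v$ in any nonrandom sequence of subspaces of dimension at most two.*

*Proof.* Since $S$ is translation invariant, take $\mu=0$. Let $u,v$ be bounded nonrandom vectors, with $u$ possibly complex, and fix nonreal $z,z'$. Put $S_0=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ and $Q=(S_0-z)^{-1}$. Subscripts on $Q$ indicate deleted observations, and primes refer to $z'$. We write $\approx$ when a difference tends to zero in probability. By (A1), for nonrandom $w$ and $M$,

$$
E|\mathbf x_i^Tw|^4\le C\|w\|^4,\qquad E|\mathbf x_i^TM\mathbf x_i-\operatorname{tr}\Sigma M|^2\le C\|M\|_F^2.\tag{4.2}
$$

*Step 1.* We have $(Q_j-Q)v=n^{-1}Q\mathbf x_j\mathbf x_j^TQ_jv$ and $\|Q\mathbf x_j\|^2\le n\|QS_0Q^*\|\le Cn$. Hence $E\|(Q-Q_j)v\|^2\le C/n$. In the same way, $E\|(Q_i-Q_{ij})v\|^2\le C/n$.

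Let $\chi_i$ be any one of

$$
(\mathbf x_i^TQ_iv)(\mathbf x_i^TQ_i'v)-v^TQ_i\Sigma Q_i'v,\qquad
(\mathbf x_i^Tu)(\mathbf x_i^TQ_iv)-u^T\Sigma Q_iv,\qquad \mathbf x_i^TQ_iv .
$$

Let $\chi_{ij}$ be the same expression with observation $j$ also deleted. Both have mean zero when $\mathbf x_i$ is integrated out, and $\chi_{ij}$ does not involve $\mathbf x_j$. Thus, for $i\ne j$, (4.2) and the Cauchy–Schwarz inequality give

$$
E\chi_i\bar\chi_j=E(\chi_i-\chi_{ij})(\bar\chi_j-\bar\chi_{ji})=O(1/n).
$$

Since $E|\chi_i|^2\le C$, we obtain $n^{-1}\sum_i\chi_i\approx0$.

*Step 2.* The Sherman–Morrison formula gives $\mathbf x_i^TQv=b_i\mathbf x_i^TQ_iv$, where

$$
b_i=(1+\mathbf x_i^TQ_i\mathbf x_i/n)^{-1}=1-\mathbf x_i^TQ\mathbf x_i/n,\qquad|b_i|\le|z|/|\operatorname{Im}z| .
$$

By (4.2) and the rank-one bound $|\operatorname{tr}\Sigma(Q-Q_i)|\le\|\Sigma\|/|\operatorname{Im}z|$, we have $b_i^{-1}\approx1+n^{-1}\operatorname{tr}\Sigma Q$. So $E|b_1-b_2|\to0$. The $b_i$ are exchangeable, and their average tends to $b=z/\omega(z)$ by Proposition 3.2. Hence $E|b_i-b|^4\to0$, and

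$$
E\,n^{-1}\sum_i|\mathbf x_i^TQv-b\,\mathbf x_i^TQ_iv|^2\to0 .
$$

Together with Step 1, this yields

$$
v^TQS_0Q'v\approx bb'\,v^TQ\Sigma Q'v,\qquad u^TS_0Qv\approx b\,u^T\Sigma Qv,\qquad\bar{\mathbf x}^TQv\approx0.\tag{4.3}
$$

Now $(S-z)^{-1}v-Qv=(S-z)^{-1}\bar{\mathbf x}\,\bar{\mathbf x}^TQv$ and $\|\bar{\mathbf x}\|=O_P(1)$. So for $F(t)=(t-z)^{-1}$ we have $\|\widehat\Omega_Fv-bQv\|\approx0$.

*Step 3.* Write $\omega=\omega(z)$. Since $S_0Q=I+b\omega Q$, the second relation in (4.3) reads $b\,u^T(\Sigma-\omega)Qv\approx u^Tv$. Taking $u=(\Sigma-\omega)^{-1}v$ gives

$$
b\,v^TQv\approx v^T(\Sigma-\omega)^{-1}v,\qquad v^TS_0Qv\approx v^T\Sigma(\Sigma-\omega)^{-1}v .
$$

For $z\neq z'$ we also have $QS_0Q'=(S_0Q-S_0Q')/(z-z')$. Using (3.1) and the first relation in (4.3), we obtain

$$
v^T\widehat\Omega_Fv\approx\sum_k\|P_kv\|^2\!\int F\,d\nu_k,\qquad
v^T\widehat\Omega_F\Sigma\widehat\Omega_{\tilde F}v\approx\sum_k\lambda_k\|P_kv\|^2\!\int F\tilde F\,d\nu_k\tag{4.4}
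$$

for $F=(t-z)^{-1}$ and $\tilde F=(t-z')^{-1}$. Both sides are locally Lipschitz in $z'$, uniformly in $n$, so the case $z=z'$ follows.

The span of these functions is dense in $C_0^1$: truncate, convolve with the Poisson kernel, and take Riemann sums. Moreover,

$$
\|\widehat\Omega_F\|\le\|F\|_\infty+n^{-1}(\operatorname{tr}S)\|dF/dt\|_\infty,\qquad n^{-1}\operatorname{tr}S=O_P(1).
$$

Hence (4.4) extends to $C_0^1$. Expanding the square proves the limit. Uniformity follows by polarization in an orthonormal basis of the subspace. ∎

We now choose $F$. With $t_0=\infty$ and $t_L=-\infty$, let

$$
F_*(t)=1/\lambda_j\qquad\text{for }t_j<t\le t_{j-1}.
$$

**Theorem 4.2.** *For every $k$, we have $\ell_k(F_*)\le y-y_k$. Equality holds if the spectrum is separated.*

*Proof.* Put $\psi_j=(\lambda_k/\lambda_j-1)^2$. Then $\psi_k=0$, and $\psi_j$ increases as $j$ moves away from $k$ in either direction. Summation by parts gives

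$$
\ell_k(F_*)=\sum_{r<k}(\psi_r-\psi_{r+1})\,\nu_k((t_r,\infty))+\sum_{k\le r<L}(\psi_{r+1}-\psi_r)\,\nu_k((-\infty,t_r)).
$$

All the coefficients are positive. Applying Theorem 3.1 and undoing the summation, we get

$$
\ell_k(F_*)\le\sum_{j\ne k}\frac{\psi_j\rho_j}{(\lambda_j-\lambda_k)^2}=\sum_{j\ne k}y_j .
$$

The equality case is that of Theorem 3.1. ∎

Smooth functions approximate $F_*$ in $L^2(\sum_k\nu_k)$. So for each $\delta>0$, one matrix $\widehat\Omega_F$ has limiting loss at most $y-y_k+\delta$ on every eigenspace simultaneously.

In the separated case no approximation is needed, since we may take a smooth $F$ equal to $1/\lambda_j$ near the $j$th cluster. Suppose that exactly $p_j$ sample eigenvalues lie in that neighborhood for every $j$. Then $F(S)$ is the inverse of the BLW spectral-corrected covariance built from the true spectrum, and (4.1) is (1.1). For normal returns with $y<1$ and $\Sigma=\sum_k\lambda_kP_k$, this event has probability tending to one (Bai and Silverstein, 1998, 1999).

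### 4.2 Unknown spectrum and mean

Instead of estimating $F_*$, we search a small space of portfolios that contains good approximations to $\widehat\Omega_F\bar{\mathbf x}$ and $\widehat\Omega_F\mathbf 1$. The device is akin to the validated combinations of ridge portfolios of Kelly, Malamud, Pourmohammadi, and Trojani (2023). Fix a dense sequence $z_1,z_2,\dots$ in $\mathbb C^+$.

**Step 1:** Compute a sample covariance matrix $\widetilde S$ from the last $n_0=\lceil\sqrt n\,\rceil$ observations. Compute $\bar{\mathbf x}$ and $S$ from the others.

**Step 2:** Let $\mathcal W$ be the span of the real and imaginary parts of $(S-z_j)^{-1}\bar{\mathbf x}$ and $(S-z_j)^{-1}\mathbf 1$, for $j\le\log n$.

**Step 3:** Let $\hat c$ maximize $c^T\bar{\mathbf x}$ over $c\in\mathcal W$, subject to $c^T\mathbf 1\le1$ and $c^T\widetilde Sc\le\sigma_0^2$. Let $\hat c_0$ be the maximizer without the budget constraint. In each case take the maximizer of least norm, or zero if there is none.

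BLW work with $\|\mu\|\asymp\sqrt p$ and $\sigma_0\asymp p^{-1/2}$. In that scaling, the error terms in (b) and (c) below are $o_P(1)$.

**Theorem 4.3.** *Assume (A1), (A2), and $\|\mu\|\to\infty$. Put $e=(1-y+\min_ky_k)_+$. For any risk levels $\sigma_0>0$:*

a. *$\hat c^T\mathbf 1\le1$ and $\hat c^T\Sigma\hat c\le\sigma_0^2(1+o_P(1))$;*

b. *$\hat c^T\bar{\mathbf x}-\hat c^T\mu=O_P(\sigma_0)$;*

c. *$\hat c^T\mu\ge R(\sqrt e\,\sigma_0)-o_P(\sigma_0\|\mu\|)$; and*

d. *$\operatorname{eff}(\hat c_0)\ge1-y+\sum_k\pi_k(\mu)y_k-o_P(1)$.*

Thus $\hat c$ respects the budget, respects the risk limit asymptotically, and predicts its own return. It earns at least what a fully informed investor earns with the fraction $e$ of the risk limit.

*Proof.* Condition on the first $n-n_0$ observations and take a $\Sigma$-orthonormal basis of $\mathcal W$. By (4.2), the matrix of $\widetilde S$ in this basis differs from the identity by $O((\log n)^2/n_0)$ in expected squared Frobenius norm. So $c^T\widetilde Sc/c^T\Sigma c\to1$ in probability, uniformly on $\mathcal W\setminus\{0\}$. This proves (a).

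Since $\|\bar{\mathbf x}-\mu\|=O_P(1)$, we have $c^T(\bar{\mathbf x}-\mu)=O_P(\sigma_0)$ uniformly over feasible $c$. This proves (b). The function $R_{\mathcal W}$ is concave and vanishes at zero, so we also obtain

$$
\hat c^T\mu\ge(1-o_P(1))R_{\mathcal W}(\sigma_0)-O_P(\sigma_0),\qquad
\hat c_0^T\mu\ge(1-o_P(1))\sigma_0N_{\mathcal W}(\mu)-O_P(\sigma_0).\tag{4.5}
$$

Fix $\delta>0$. By Theorem 4.2 and density, some finite real combination $F$ of the real and imaginary parts of the $(t-z_j)^{-1}$ has $\ell_k(F)\le y-y_k+\delta/2$ for all $k$. For large $n$, the vector $\widehat\Omega_F(\bar{\mathbf x}-\alpha\mathbf 1)$ lies in $\mathcal W$ for every $\alpha$. It differs from $\widehat\Omega_F(\mu-\alpha\mathbf 1)$ by a vector of norm $O_P(1)$ that does not depend on $\alpha$.

Apply Theorem 4.1 on the span of $\mu$ and $\mathbf 1$, and then use (2.1). With probability tending to one, uniformly over $v=\mu-\alpha\mathbf 1\neq0$,

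$$
N_{\mathcal W}(v)^2\ge\Big(1-y+\sum_k\pi_k(v)y_k-\delta\Big)v^T\Sigma^{-1}v-O_P(1).\tag{4.6}
$$

Taking $\alpha=0$ and using (4.5) proves (d), because $\mu^T\Sigma^{-1}\mu\to\infty$ and $\delta$ is arbitrary.

If $e=0$, then (c) follows from (4.5). Otherwise take $\delta<e$. Proposition 2.1, (4.6), and concavity give

$$
R_{\mathcal W}(\sigma_0)\ge R(\sqrt{e-\delta}\,\sigma_0)-O_P(\sigma_0)\ge\sqrt{1-\delta/e}\;R(\sqrt e\,\sigma_0)-O_P(\sigma_0).
$$

Since $R(\sigma_0)\le C\sigma_0\|\mu\|$ and $\delta$ is arbitrary, (c) follows from (4.5). ∎

### 4.3 A lower bound for all estimators

The next theorem covers every measurable rule. The rule may know $\mu$, the eigenvalues, and their multiplicities, and it need not use the sample eigenvectors.

**Theorem 4.4.** *Let the returns be normal, with $\mu\ne0$ and $L\ge2$. Fix $\lambda_1>\dots>\lambda_{L-1}>0$ and multiplicities with $p_k/n\to y_k>0$. Let $\mathcal O_\varepsilon$ be the set of covariance matrices with these multiplicities, these eigenvalues, and $\lambda_L=\varepsilon$. Then*

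$$
\limsup_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\tilde c}\ \inf_{\Sigma\in\mathcal O_\varepsilon}E_\Sigma\operatorname{eff}(\tilde c)\le(1-y+y_L)_+ .
$$

*Proof.* We compare a family of rotations, which preserve the spectrum, with a family of shears, which give a regression problem.

Rescale so that $\lambda_{L-1}=1$. Put $d=p-p_L$ and $\tau=y-y_L$, so that $d/n\to\tau$. Choose orthonormal coordinates whose first vector is $e_0=\mu/\|\mu\|$. Let

$$
\Lambda=\operatorname{diag}(\varepsilon,\Lambda_1,\varepsilon I_{p_L-1}),
$$

where the $d\times d$ diagonal matrix $\Lambda_1$ holds the larger eigenvalues. Constants $C$ below do not depend on $n$, $\varepsilon$, or the rule.

*Step 1: shears.* Let $\beta\sim N(0,\sqrt\varepsilon\,I_d/n)$, embedded in the middle block of coordinates. Put $M=I+e_0\beta^T$ and $\Sigma_\beta^\circ=M\Lambda M^T$. Let $P^\circ$ be the joint law of $\beta$ and a sample from $N(\mu,\Sigma_\beta^\circ)$.

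After subtracting $\mu$, the middle coordinates of the sample form a matrix $Z\Lambda_1^{1/2}$, where $Z$ is $n\times d$ and standard normal. The first coordinates, divided by $\sqrt\varepsilon$, equal $Z\theta$ plus standard normal noise, where $\theta=\Lambda_1^{1/2}\beta/\sqrt\varepsilon$. The remaining coordinates carry no information. The posterior of $\theta$ is therefore normal, with covariance

$$
(Z^TZ+n\sqrt\varepsilon\,\Lambda_1^{-1})^{-1}\succeq(Z^TZ+n\sqrt\varepsilon\,I)^{-1}.
$$

An allocation orthogonal to $e_0$ has efficiency zero. Any other is proportional to a vector $(1,-\sqrt\varepsilon\,\Lambda_1^{-1/2}\hat\theta,c'')$. Since $e_0^T(\Sigma_\beta^\circ)^{-1}e_0=1/\varepsilon$, its efficiency under $\Sigma_\beta^\circ$ satisfies

$$
\operatorname{eff}^\circ\le(1+\|\hat\theta-\theta\|^2)^{-1}.
$$

Fix $0<t<\tau/(1-\tau)_+$, where the upper limit is infinite if $\tau\ge1$. Let $\mathcal A=\{\operatorname{eff}^\circ\ge1/(1+t)\}$. A normal law gives a ball the most mass when the ball is centered at the mean (Anderson, 1955). Hence, with an independent $\mathbf g\sim N(0,I_d)$ and any $\eta\ge\sqrt\varepsilon$,

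$$
P^\circ(\mathcal A)\le P\big(\mathbf g^T(Z^TZ+n\eta I)^{-1}\mathbf g\le t\big).
$$

By rotation invariance, the quadratic form has the law of

$$
\frac{\|\mathbf g\|^2}n\,\big[(Z^TZ/n+\eta I)^{-1}\big]_{11}.
$$

The first factor concentrates at $\tau$ exponentially fast. The second is a Lipschitz function of $Z$ with constant $2\eta^{-3/2}n^{-1/2}$. Its mean tends to the integral of $(s+\eta)^{-1}$ against the Marčenko–Pastur law with ratio $\tau$, and this integral increases to $1/(1-\tau)_+$ as $\eta\downarrow0$.

Gaussian concentration therefore gives $\eta_0,c_*>0$, depending only on $t$ and $\tau$, such that for all large $n$ and all $\varepsilon\le\eta_0^2$,

$$
P^\circ(\mathcal A)\le \exp(-c_*n).\tag{4.7}
$$

From now on, condition the prior on $\|\beta\|^2\le2\tau\sqrt\varepsilon$. This event has probability tending to one, so (4.7) loses at most a factor of two.

*Step 2: rotations.* Write $\beta=bu$ with $b=\|\beta\|$, and put $h=\sqrt{1+b^2}$. Let $O$ act on the plane with basis $(e_0,u)$ as

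$$
\frac1h\begin{pmatrix}1&b\\-b&1\end{pmatrix},
$$

and as the identity on its orthogonal complement. Then $\Sigma_\beta=O\Lambda O^T$ belongs to $\mathcal O_\varepsilon$, and

$$
M^{-1}O-I=(h-1)e_0e_0^T-(b/h)\,ue_0^T+(h^{-1}-1)uu^T .
$$

There is no $e_0u^T$ term. Consequently $\Delta=\Lambda^{-1/2}(M^{-1}O-I)\Lambda^{1/2}$ satisfies

$$
\|\Delta\|_F\le C(b^2+b\sqrt\varepsilon)\le C\sqrt\varepsilon .
$$

We also have

$$
\Sigma_\beta=M\Lambda^{1/2}(I+\Delta)(I+\Delta)^T\Lambda^{1/2}M^T .
$$

For small $\varepsilon$ this has two consequences. First, the efficiency of any allocation under $\Sigma_\beta$ is at most $(1+C\sqrt\varepsilon)\operatorname{eff}^\circ$. Second, the Kullback–Leibler divergence of $N(\mu,\Sigma_\beta)$ from $N(\mu,\Sigma_\beta^\circ)$ is at most $C\|\Delta\|_F^2$. So the joint law $P$ of $\beta$ and a sample from $N(\mu,\Sigma_\beta)$ satisfies $\mathrm{KL}(P\|P^\circ)\le Cn\varepsilon$.

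*Step 3: comparison.* The data-processing inequality and (4.7) give

$$
P(\mathcal A)\le\frac{\mathrm{KL}(P\|P^\circ)+\log2}{\log(1/P^\circ(\mathcal A))}\le\frac{C\varepsilon}{c_*}+o(1).
$$

Averaging over the prior, we obtain, uniformly in the rule,

$$
\inf_{\Sigma\in\mathcal O_\varepsilon}E_\Sigma\operatorname{eff}(\tilde c)\le\frac{1+C\sqrt\varepsilon}{1+t}+\frac{C\varepsilon}{c_*}+o(1).
$$

Let $n\to\infty$, then $\varepsilon\downarrow0$, and finally $t\uparrow\tau/(1-\tau)_+$. ∎

Assuming separation does not avoid this bound. If $y-y_L<1$ and all the ratios $\lambda_r/\lambda_{r+1}$ are large, then $\sum_j\rho_j/(w-\lambda_j)^2$ at $w=\sqrt{\lambda_r\lambda_{r+1}}$ is close to $\sum_{j\le r}y_j<1$. Such a spectrum is separated, and Theorem 4.4 applies to it.

### 4.4 The minimax efficiency

Let $\mathcal C(m,\kappa)$ be the set of $p\times p$ covariance matrices whose eigenvalues lie in $[1/\kappa,1]$ and all have multiplicity at least $m$. For normal returns, put

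$$
\mathcal E_n(\kappa)=\sup_{\tilde c}\ \inf_{\Sigma\in\mathcal C(m,\kappa)}E_\Sigma\operatorname{eff}(\tilde c),
$$

where the supremum is over all measurable rules, including those that use $\mu$.

**Theorem 4.5.** *Suppose that $p/n\to y<\infty$, $m/n\to y_0>0$, $m\le p/2$, and $\|\mu\|\to\infty$. Then*

$$
\lim_{\kappa\to\infty}\liminf_{n\to\infty}\mathcal E_n(\kappa)=\lim_{\kappa\to\infty}\limsup_{n\to\infty}\mathcal E_n(\kappa)=(1-y+y_0)_+ .
$$

*The rule $\hat c_0$ uses none of $\mu$, $m$, and $\kappa$. For every fixed $\kappa$ and every law in (A1), it satisfies*

$$
\liminf_{n\to\infty}\ \inf_{\Sigma\in\mathcal C(m,\kappa)}E_\Sigma\operatorname{eff}(\hat c_0)\ge(1-y+y_0)_+ .
$$

*Proof.* A matrix in $\mathcal C(m,\kappa)$ has at most $p/m$ distinct eigenvalues. Any sequence of such matrices therefore has a subsequence along which the eigenvalues and their multiplicities divided by $n$ converge. After merging eigenvalues with the same limit, (A2) holds with every $y_k\ge y_0$. Theorem 4.3(d) and the boundedness of the efficiency now give the second assertion.

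For the opposite inequality, apply Theorem 4.4 with $L=2$, $\lambda_1=1$, $p_2=m$, and $\varepsilon=1/\kappa$. ∎

The same arguments apply when the ordered multiplicities are prescribed. The best efficiency that can be guaranteed over all eigenvalues and eigenvectors then lies between $(1-y+\min_ky_k)_+$ and $(1-y+y_L)_+$. It is determined exactly whenever the smallest eigenvalue has the smallest multiplicity.

## 5 Numerical Illustration

BLW simulate three designs. Design A has eigenvalues $(25,10,5,1)$ in equal proportions. Designs B and C have eigenvalues $(10,5,1)$ and $(5,3,1)$ in proportions $(0.4,0.3,0.3)$.

In all three, the last multiplicity is a smallest one. Our results therefore give the exact worst-case efficiency for these proportions. Table 1 evaluates the formulas and involves no simulation.

**Table 1: Limiting efficiency in the worst case over eigenvalues and eigenvectors**

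| $y$ | Plug-in | Best rule, proportions of A | Best rule, proportions of B and C |
|---|---|---|---|
| 0.1 | 0.900 | 0.925 | 0.930 |
| 0.3 | 0.700 | 0.775 | 0.790 |
| 0.5 | 0.500 | 0.625 | 0.650 |
| 0.7 | 0.300 | 0.475 | 0.510 |
| 0.9 | 0.100 | 0.325 | 0.370 |
| 1.2 | undefined | 0.100 | 0.160 |

At $y=0.9$, with a slack budget, the plug-in allocation needs ten times the optimal risk to earn the optimal return. With four equal multiplicities, this factor can always be brought down to $1/0.325\approx3.08$, and no rule can guarantee less.

None of the three designs is separated at $y=0.9$. Separation requires a point $w$ between each pair of adjacent eigenvalues with $\sum_j\rho_j/(w-\lambda_j)^2\le1$. This sum exceeds $1.25$ on $(5,10)$ in design A, $1.44$ on $(5,10)$ in design B, and $2.25$ on $(3,5)$ in design C. For these designs, our guarantee relies on Case 2 of Theorem 3.1.

## 6 Conclusions

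We have determined how far spectral correction, or any other method, can improve the worst-case MV allocation in the BLW model. Multiplicities of at least $m$ raise the asymptotic minimax efficiency from $1-p/n$ to $(1-(p-m)/n)_+$, and no further. The gain requires only four moments and no separation, and Theorem 4.3 extends it to the budget-constrained problem. The budget, the risk limit, and the prediction of return can all be honored asymptotically, while the remaining loss of efficiency is unavoidable in the worst case.

The results have three limits. The lower bound is approached as the condition number grows, so a particular spectrum may allow a higher efficiency. As in BLW, the norm of the mean diverges, which makes its estimation error negligible. Finally, we have not found the exact value for prescribed multiplicities with $y_L>\min_ky_k$, nor decided whether the unamended BLW allocation attains the guarantee.
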